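# Annealed Gibbs Sampling for Sensor Subset Selection under an Average Budget: A Sharp Cooling Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gibbs sampler for sensor activation, coupled with a stochastic approximation update of a Lagrange multiplier, meets an average activation budget with near-optimal error at a fixed low temperature. The effect of cooling this loop while the multiplier is being learnt is studied. The inverse temperature is $(\log t)/T$, the step size is proportional to $t^{-\gamma}$ with $0<\gamma\le1$, and the multiplier is confined to an interval whose interior contains the optimal multipliers. The loop is proved to be exactly optimal, almost surely, if $\gamma T$ exceeds the largest annealing depth over this interval. This constant is sharp. For $\gamma<1$ and any depth bound above $\gamma T$, there is a Gaussian network of four sensors whose time-average error converges almost surely to an arbitrarily large multiple of the optimum. For non-integer budgets and all but finitely many $T$, the possible interior limits of the multiplier are characterized. For such budgets and sufficiently large $T$, a zero–one law for convergence is proved on either side of an explicit critical value of $\gamma T$.

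## I. Introduction

An energy-limited sensor network can keep only some of its sensors active, and the limit is often imposed on average over time. Chattopadhyay and Mitra [1] study the tracking of an i.i.d. process under such a budget. Their Adaptive Basic Gibbs (ABG) algorithm cools a Gibbs sampler logarithmically. It is exactly optimal for a given price per sensor, but does not enforce the budget. Their Gibbs Learn (GL) algorithm learns the price and meets the budget, but runs at a fixed temperature and so is only approximately optimal.

The two algorithms are kept apart in [1] for a stated reason. The optimal policy generally alternates between two configurations, and learning the proportion appears to require another timescale.

Herein, we ask what happens if the two algorithms are simply run together, and how fast the combined loop may be cooled.

A heuristic suggests the answer. Near time $t$, the sampler needs about $t^{d/T}$ slots to cross an energy barrier of height $d$. It can therefore cross barriers lower than $T$. The multiplier, however, moves by a constant amount in about $t^\gamma$ slots. If a barrier lies between $\gamma T$ and $T$, the sampler eventually crosses it, and the price can change before the sampler returns. The new price may raise the barrier behind it.

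For a fixed energy, Hajek [2] found the exact cooling condition, and Holley and Stroock [3] related depth to the spectral gap. Frigerio and Grillo [4] allow an energy with prescribed time dependence. Constrained annealing [5], [6] seeks a single configuration satisfying hard constraints, whereas our budget may be met with equality by no configuration. Stochastic approximation driven by a Gibbs sampler appears in parameter estimation [7] and in random access networks [8], [9]. As in [1], the driving sampler there is not annealed. Oscillations caused by a slow variable competing with rare transitions are known for diffusions [10], [11], and the heuristic above is of that kind. We know of no earlier sharp cooling condition for a sampler that drives its own multiplier to meet an average constraint. Our main tool adapts the balance equations of Connors and Kumar [12] to finite time windows and to feedback.

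The contributions are the following.

1. In Section III, the combined algorithm is proved to be exactly optimal when $\gamma T$ exceeds the largest depth. No further timescale is needed.
2. In Section IV, for non-integer budgets and all but finitely many $T$, all possible interior limits of the multiplier are identified. For large $T$, a zero–one law is obtained whose threshold depends only on the energy at the optimal multiplier.
3. In Section V, a network of four sensors shows that the constant in Section III cannot be improved, even to obtain a bounded approximation ratio.

Section II gives the model and Section VI concludes. The proofs of the theorems and lemmas are in the appendices.

## II. System Model

### A. Problem framework

There are $N$ sensors, and $B\in\mathcal B=\{0,1\}^N$ indicates the active ones. The process is i.i.d. with a known distribution, and $f(B)$ is the mean squared error (MSE) under $B$. Sections III and IV hold for an arbitrary function $f$. For a budget $\bar N\in(0,N)$, put $g(B)=\|B\|_1-\bar N$. The problem in [1] is

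$$\min\ \limsup_{t\to\infty}\frac1t\sum_{s\le t}\mathbb Ef(B(s))\quad\text{s.t.}\quad\limsup_{t\to\infty}\frac1t\sum_{s\le t}\mathbb Eg(B(s))\le0.\tag{P1}$$

Define the energy $h_\lambda=f+\lambda g$ and the concave, piecewise linear function $V(\lambda)=\min_Bh_\lambda(B)$. Fix $\Lambda=[b,c]$ with $b\ge0$. The following is assumed throughout.

**Assumption 1.** The set $\Lambda^*$ of maximizers of $V$ over $\mathbb R$ lies in $(b,c)$.

By linear programming duality, the optimum of (P1) is $V^*=\max V$. If $\bar N$ is not an integer, $\Lambda^*$ is a single point $\lambda^*$. It is the only point at which $g$ takes both signs on the minimizers of the energy.

A sample path *has value $v$* if

$$\frac1t\sum_{s\le t}f(B(s))\to v\qquad\text{and}\qquad\frac1t\sum_{s\le t}\|B(s)\|_1\to\bar N.$$

A policy that almost surely has value $V^*$ solves (P1), by bounded convergence.

### B. The Annealed Gibbs Learn (AGL) algorithm

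Fix $T>0$, $a_0>0$ and $\gamma\in(0,1]$. Put $\beta(t)=(\log t)/T$, $a(t)=a_0t^{-\gamma}$ and $\theta=\gamma T$.

> **AGL algorithm.** Start from any $B(1)\in\mathcal B$ and $\lambda(1)\in\Lambda$. At each time $t$:
>
> 1. Obtain $B(t+1)$ by resampling one uniformly chosen coordinate of $B(t)$ from its conditional law under the weights $e^{-\beta(t)h_{\lambda(t)}}$.
> 2. Let $\lambda(t+1)$ be the projection of $\lambda(t)+a(t)g(B(t))$ onto $\Lambda$.

Up to a shift of the time index, this is GL with the temperature schedule of ABG.

Write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on the history up to time $t$. Two configurations are *neighbors* if they differ in one coordinate. If $B(t)=x$ and $y$ is a neighbor of $x$, then

$$\mathbb P_t(B(t+1)=y)\in\Big[\frac1{2N},\frac1N\Big]\cdot t^{-(h_{\lambda(t)}(y)-h_{\lambda(t)}(x))_+/T}.\tag{1}$$

### C. Depth

Let $H_\lambda(x,y)$ be the minimum, over paths of neighbors from $x$ to $y$, of the largest value of $h_\lambda$ on the path, endpoints included. Both $h_\lambda$ and $H_\lambda$ are $N$-Lipschitz in $\lambda$. Define

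$$D(\lambda)=\max_{x\in\mathcal B,\ z\in\arg\min h_\lambda}\big(H_\lambda(x,z)-h_\lambda(x)\big),\qquad D=\sup_{\lambda\in\Lambda}D(\lambda).$$

For a frozen multiplier, $T>D(\lambda)$ is the classical sufficient condition for annealing to succeed [2], [3]. We have $D\le\Delta$, where

$$\Delta=\max_{\lambda\in\Lambda}\max_{x,y}\big(h_\lambda(x)-h_\lambda(y)\big).$$

## III. Exact Optimality of AGL

The first lemma compares occupation times while the multiplier moves in an arbitrary adapted way within a short interval.

**Lemma 1.** *There is a constant $C_0$ with the following property. Let $\ell\in\Lambda$ and $\eta>0$. Let $\sigma\in[t,2t]$ be a stopping time such that $|\lambda(s)-\ell|\le\eta$ for $t\le s<\sigma$. Put $m(x)=\mathbb E_t\#\{t\le s<\sigma:B(s)=x\}$. Then, for all $x,y$,*

$$m(x)\le C_0t^{C_0\eta}\Big[m(y)\,t^{(h_\ell(y)-h_\ell(x))/T}+\mathbf 1\{B(t)\ne y\}\,t^{(H_\ell(x,y)-h_\ell(x))/T}\Big].\tag{2}$$

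*Proof:* See Appendix A. ∎

For $u>0$, call $x$ *$u$-unstable at $\lambda$* if some $y$ satisfies

$$h_\lambda(y)\le h_\lambda(x)-u,\qquad H_\lambda(x,y)\le h_\lambda(x)+\theta-u.$$

Let $\chi_u(s)$ be the indicator that $B(s)$ is $u$-unstable at $\lambda(s)$.

**Lemma 2.** *Fix $u,\varepsilon>0$. Let $\mathcal G(t_0)$ be the event that*

$$\sum_{t\le s<t'}a(s)\chi_u(s)\le\varepsilon\Big(1+\sum_{t\le s<t'}a(s)\Big)\quad\text{for all }t'\ge t\ge t_0.\tag{3}$$

*Then $\mathbb P_{t_0}(\mathcal G(t_0))\to1$ as $t_0\to\infty$, uniformly in the history. Almost surely, $\mathcal G(t_0)$ holds for all large $t_0$, and $t^{-1}\sum_{s\le t}\chi_u(s)\to0$.*

*Proof:* See Appendix B. ∎

**Theorem 1.** *If $\gamma T>D$, then almost surely $\operatorname{dist}(\lambda(t),\Lambda^*)\to0$ and AGL has value $V^*$.*

*Proof:* See Appendix C. ∎

The feedback therefore finds the correct time-sharing proportions by itself. The conditions used in [1] for ABG and GL separately become $T>N\Delta$ and $\gamma>1/2$ in our notation. For $N\ge2$, they imply $\gamma T>D$. Square summability of the steps is not needed. With $\gamma=1$, the classical condition $T>D$ suffices.

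## IV. Limits of the Multiplier

In this section $\bar N$ is not an integer, so $g$ never vanishes.

### A. Classification of the limits

A *well* of $h_\ell$ is a set

$$W=\{y:H_\ell(z,y)\le h_\ell(z)+T\}$$

on which $z$ minimizes $h_\ell$. Its *restoring depth* $d_\ell(W)$ is the least $d$ such that every $x\in W$ has configurations $y^+,y^-$ with

$$g(y^-)<0<g(y^+),\qquad h_\ell(y^\pm)\le h_\ell(x),\qquad H_\ell(x,y^\pm)\le h_\ell(x)+d.\tag{4}$$

It is infinite if no such $d$ exists. Thus, from anywhere in the well, a climb of at most $d_\ell(W)$ suffices to reach either side of the budget without a net increase in energy.

Call a pair $(\ell,W)$ *stable* if $\ell\in(b,c)$, $W$ is a well of $h_\ell$, and $d_\ell(W)<\gamma T$. The pair *captures* AGL if $\lambda(t)\to\ell$, $B(t)\in W$ eventually, and the path has value $\min_Wh_\ell$.

Let $\mathcal L$ be the finite set of $\ell\in\Lambda$ at which two configurations with opposite signs of $g$ have equal energy. Call $T$ *regular* if neither $T$ nor $\gamma T$ equals a difference $h_\ell(y)-h_\ell(x)$ with $\ell\in\mathcal L$. For each $\gamma$, this excludes finitely many $T$.

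**Theorem 2.** *Let $\bar N\notin\mathbb Z$.*

*(a) From every initial state, each stable pair captures AGL with positive probability.*

*(b) Suppose that $T$ is regular. Almost surely, if $\lambda(t)$ converges to a point of $(b,c)$, then some stable pair captures AGL.*

*Proof:* See Appendix D. ∎

The two parameters have different roles. The value of $T$ determines which configurations keep being visited. The value of $\gamma T$ determines whether those visits displace the multiplier.

### B. A zero–one law for slow cooling

If $T>\Delta$, the only well is $\mathcal B$. Put $d^*=d_{\lambda^*}(\mathcal B)$, defined by (4), and note that $d^*\le D(\lambda^*)$.

**Theorem 3.** *Let $\bar N\notin\mathbb Z$.*

*(a) If $T>\Delta$ and $\gamma T<d^*$, then almost surely $\lambda(t)$ does not converge.*

*(b) If $T>(N^2+1)\Delta$ and $\gamma T>d^*$, then almost surely $\lambda(t)\to\lambda^*$ and AGL has value $V^*$.*

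*Proof:* See Appendix E. ∎

Part (a) concerns the multiplier alone. The next section shows that the MSE can fail at the same threshold.

## V. A Network of Four Sensors

We use the sensing model of the first experiments in [1]. Sensor $k$ reads $X_k$ exactly, and $f$ is the minimum MSE for the whole Gaussian vector. Let $X_2,X_3,X_4,Z$ be independent centered Gaussians with variances $1,1,\mu,q$, and set

$$X_1=\sqrt r\,(X_2+X_3)+Z,\qquad\bar N=3-p.$$

**Theorem 4.** *Let $\gamma T<1<T$, $1<\mu<c$ and $\Lambda=[1/2,c]$. There is $q_0>0$, depending only on $\gamma,T,\mu,c$, such that the following holds for $0\le q\le q_0$, $r\ge2c$ and $0<p<1$. Assumption 1 is satisfied, and*

$$D\le c,\qquad0<V^*\le p+q/r.$$

*From every initial state, AGL almost surely has value $q+p\mu$.*

*Proof:* See Appendix F. ∎

The optimal policy alternates between $\{1,4\}$ and $\{1,2,4\}$. Occasionally the sampler crosses to $\{2,3,4\}$, which is over budget, so the price rises. The cheapest way back is to add sensor 1, and the higher price makes this harder. The budget is then met by switching sensor 4 on and off, and these episodes occupy almost all of the time.

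**Corollary 1.** *Fix $T,\gamma,a_0$, any $D_0>\gamma T$ and any $K$. There is an instance with four Gaussian sensors and $D<D_0$ on which AGL has value at least $KV^*>0$ with positive probability. If $\gamma<1$, the instance can be chosen so that this probability is one and also $D<T$.*

*Proof:* Multiplying the covariance and $\Lambda$ by $\rho$ is equivalent to dividing $T$ and $a_0$ by $\rho$. For $\gamma<1$, choose $\rho$ and $c$ with $\gamma T<\rho<\rho c<\min(T,D_0)$. Apply Theorem 4 with $q>0$, $r>\max(K,2c)$ and $p$ small.

For $\gamma=1$, choose $T<\rho<\rho c<D_0$ and $0<q<\min(1/8,\mu-1)$, with $r$ and $p$ as before. Step 1 of Appendix F gives the same bounds on $D$ and $V^*$. It also gives a stable pair of value $q+p\mu$ before scaling. Apply Theorem 2(a). ∎

For $q=0$, Appendix F shows that $V^*=p$ and $d^*=1$. This has two consequences.

- If $T>17\Delta$, the limiting MSE is almost surely $p$ when $\gamma T>1$, and $p\mu$ when $\gamma T<1$. It jumps by the arbitrary factor $\mu$ at the threshold of Theorem 3.
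- Fix $\gamma<1$. AGL is optimal with positive probability when $T<1$, with probability zero when $1<T<1/\gamma$, and with positive probability when $T>1/\gamma$. Slower cooling can therefore remove every chance of success.

## VI. Conclusions

Annealing and price learning can share one loop. The worst-case cooling condition is the classical one with $T$ replaced by $\gamma T$, so steps of order $1/t$ permit the fastest cooling in this family. We have not treated the equality cases, the classification of limits for integer budgets, or an instance-by-instance criterion for almost sure optimality at intermediate $T$.

## Appendix A: Proof of Lemma 1

Write $h=h_\ell$ and $H=H_\ell$. Put $v(z)=m(z)t^{h(z)/T}$. For neighbors $z,z'$, put

$$w(z,z')=t^{-\max(h(z),h(z'))/T}.$$

Before $\sigma$, the energy difference between neighbors is within $\eta$ of its value at $\ell$. By (1), the expected number of jumps from $z$ to $z'$ made at times in $[t,\sigma)$ is therefore within a factor $K=2N\,2^{\Delta/T}t^{\eta/T}$ of $v(z)w(z,z')$.

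For any $A\subset\mathcal B$, the number of exits from $A$ exceeds the number of entries by at most $\mathbf 1\{B(t)\in A\}$. Summing over neighbors $z\in A$, $z'\notin A$ gives

$$\sum v(z)w(z,z')\le K^2\sum v(z')w(z,z')+K\mathbf 1\{B(t)\in A\}.\tag{5}$$

If $v(x)\le v(y)$, then (2) is immediate. Otherwise, list the $n=2^N$ configurations as $z_1,\dots,z_n$ in nonincreasing order of $v$, so that $x=z_i$ and $y=z_k$ with $i<k$.

For $i\le j<k$, the set $A=\{z_1,\dots,z_j\}$ contains $x$ but not $y$. An optimal path from $x$ to $y$ crosses its boundary, so $\sum w(z,z')\ge t^{-H(x,y)/T}$. Dividing (5) by this sum gives

$$v(z_j)\le K^2v(z_{j+1})+K\mathbf 1\{B(t)\ne y\}\,t^{H(x,y)/T}.$$

Iteration yields

$$v(x)\le K^{2n}\big(v(y)+n\mathbf 1\{B(t)\ne y\}t^{H(x,y)/T}\big).$$

Multiplying by $t^{-h(x)/T}$ proves (2). ∎

## Appendix B: Proof of Lemma 2

In the remaining appendices, $C$ denotes constants independent of time. Asymptotic estimates are uniform in the history, and $\kappa$ is the least nonzero value of $|g|$.

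For $\delta\in(0,1]$, the *window* $I_t$ is the set of integers in $[t,t+\delta t^\gamma)$. On $I_t$ we have $a(s)\ge a(t)/2$ and $|\lambda(s)-\lambda(t)|\le Na_0\delta$. Also, $\sum_{I_t}a(s)\ge a_0\delta/2$.

Choose $\delta$ so that $\eta=Na_0\delta$ satisfies $2N\eta\le u/2$ and $C_0\eta\le u/(8T)$. A configuration that is $u$-unstable at $\lambda(s)$, for some $s\in I_t$, is $(u/2)$-unstable at $\ell=\lambda(t)$. For each configuration of the latter kind, both terms in the bracket of (2) are $O(t^{\gamma-u/(2T)})$. Hence $Z_t=\sum_{s\in I_t}\chi_u(s)$ satisfies

$$\mathbb E_tZ_t\le t^{\gamma-u/(4T)}\quad\text{for large }t.$$

For $s\in I_t$, the part of $I_t$ from $s$ onward lies in $I_s$. Its conditional expected count is thus at most $M=2t^{\gamma-u/(4T)}$. Expanding $Z_t^k$ over ordered times and conditioning successively gives $\mathbb E_tZ_t^k\le k!M^k$. Markov's inequality with a large fixed $k$ gives, for large $t$,

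$$\mathbb P_t\big(Z_t>t^{\gamma-u/(8T)}\big)\le t^{-2}.$$

With $\mathbb P_{t_0}$-probability $1-O(1/t_0)$, every window starting at $t\ge t_0$ therefore has $\sum_{I_t}a(s)\chi_u(s)\le a_0t_0^{-u/(8T)}$. Any interval $[t,t')$ is covered by consecutive complete windows inside it and one further window. This proves (3) for large $t_0$.

The events $\mathcal G(t_0)$ increase with $t_0$, which gives the almost sure statement. Applying (3) to dyadic intervals, with $\varepsilon$ arbitrarily small, gives $t^{-1}\sum_{s\le t}\chi_u(s)\to0$. ∎

## Appendix C: Proof of Theorem 1

We first record two pathwise facts.

**Lemma 3.** *Fix $u,\eta>0$ and $\ell\in(b,c)$. Suppose that $\mathcal G(t_0)$ holds with $\varepsilon=\min(\kappa,\eta)/(4N)$, where $t_0$ is large, and let $t'\ge t\ge t_0$. Suppose that each $s\in[t,t')$ with $\lambda(s)>\ell$ has $g(B(s))<0$ or $\chi_u(s)=1$. Then*

$$\lambda(t')\le\max\Big\{\ell,\ \lambda(t)-\frac\kappa2\sum_{t\le s<t'}a(s)\Big\}+\eta.$$

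*The mirror statement, with directions and signs reversed, also holds.*

*Proof:* When $\lambda(s)>\ell$ and $s$ is large, the projection at $b$ is inactive. Hence

$$\lambda(s+1)\le\lambda(s)+a(s)(-\kappa+2N\chi_u(s)).$$

Sum this using (3), starting just after the last time at which $\lambda\le\ell$, or from $t$ if there is none. A single step is at most $Na(t_0)\le\eta/2$. ∎

**Lemma 4.** *Suppose that $\lambda(t)$ eventually stays in a compact subset of $(b,c)$. If $\gamma=1$, suppose also that $\max_{t/2\le s\le t}|\lambda(s)-\lambda(t)|\to0$. Then the time averages of $g(B(s))$ and $\lambda(s)g(B(s))$ tend to zero.*

*Proof:* The projection is eventually inactive. The two summands then equal $(\psi(s+1)-\psi(s))/a(s)+O(a(s))$, with $\psi=\lambda$ and $\psi=\lambda^2/2$ respectively. Summation by parts gives

$$\sum_{s<t}s^\gamma\big(\psi(s+1)-\psi(s)\big)=\sum_{s<t}\big(s^\gamma-(s-1)^\gamma\big)\big(\psi(t)-\psi(s)\big).$$

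This is $O(t^\gamma)$. For $\gamma=1$, the additional hypothesis makes it $o(t)$. ∎

Now assume $\theta>D$. For $0<u\le\theta-D$, every $x$ with $h_\lambda(x)\ge V(\lambda)+u$ is $u$-unstable at $\lambda$.

Write $\Lambda^*=[\lambda_-,\lambda_+]$ and take $\ell\in(\lambda_+,c)$. If $\lambda>\ell$ and $g(x)\ge0$, then

$$h_\lambda(x)\ge h_{\lambda_+}(x)\ge V^*\ge V(\lambda)+\big(V^*-V(\ell)\big).$$

Thus Lemma 3 applies with a small fixed $u$. Since $\sum a(s)=\infty$, we get $\limsup\lambda(t)\le\lambda_+$. Symmetrically, $\liminf\lambda(t)\ge\lambda_-$.

We next check the extra hypothesis of Lemma 4 when $\gamma=1$. If it failed, $\lambda$ would cross a fixed compact interval $J\subset(\lambda_-,\lambda_+)$ of positive length within $[t/2,t]$, for infinitely many $t$. On $J$, all minimizers have $g=0$. Hence, for some $u>0$, we have $|g(B(s))|\le N\chi_u(s)$ whenever $\lambda(s)\in J$. The steps over $[t/2,t]$ have bounded sum, so such crossings contradict (3) for small $\varepsilon$.

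Finally, $V(\lambda(s))\to V^*$, and Lemma 2 shows that $h_{\lambda(s)}(B(s))-V(\lambda(s))$ has time average zero. Lemma 4 and the identity $f=h_\lambda-\lambda g$ complete the proof. ∎

## Appendix D: Proof of Theorem 2

We use a consequence of Lévy's zero–one law, obtained by applying it to $\bigcup_{s\ge k}E_s$ for each $k$.

**(L)** Almost surely, if $\mathbb P_t(E_t)\ge1/2$ for infinitely many $t$, then infinitely many $E_t$ occur.

### 1) Capture by a stable pair

Write $h=h_\ell$ and $h_0=\min_Wh$. Call $\{x\in W:h(x)=h_0\}$ the *bottom*. We claim the following for every sufficiently small $\eta>0$.

**(C)** If $B(t_0)$ is in the bottom and $|\lambda(t_0)-\ell|\le\eta/2$, then capture has conditional probability $1-o(1)$ as $t_0\to\infty$.

Let $\rho\in(0,T]$ be a lower bound for all positive numbers of the form $h(y)-h_0$ or $h(y)-h_0-T$. Put $\alpha=\rho/(4T)$. Require

$$C_0\eta\le2\alpha,\qquad(2N+1)\eta\le\theta-d_\ell(W),\qquad\ell\pm\eta\in(b,c).$$

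Let $\sigma$ be the first time after $t_0$ with $|\lambda-\ell|>\eta$.

Suppose that $B(t)$ is in the bottom and $t<\sigma$. Apply (2) up to $\sigma\wedge2t$, with $y=B(t)$. The expected time spent above energy $h_0$ is $O(t^{1-2\alpha})$. The expected time spent above $h_0+T$ is $O(t^{-2\alpha})$. Leaving $W$ requires a visit above $h_0+T$.

So, with probability $1-O(t^{-\alpha})$, the chain stays in $W$ on $[t,\sigma\wedge2t)$ and spends at most $t^{1-\alpha}$ slots off the bottom. If $\sigma\ge2t$, it then visits the bottom in $[3t/2,2t)$, and we restart at the first such visit.

The restart times grow geometrically, so the failure probabilities sum to $O(t_0^{-\alpha})$. In the absence of failures, $B(s)\in W$ for $t_0\le s<\sigma$. If also $\sigma=\infty$, the fraction of time spent off the bottom tends to zero.

Let $x\in W$ have $g(x)>0$, and let $\ell+u\le\lambda\le\ell+\eta$ with $u>0$. The configuration $y^-$ in (4) has $g(x)-g(y^-)\ge1$. Therefore

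$$h_\lambda(y^-)\le h_\lambda(x)-u,\qquad H_\lambda(x,y^-)-h_\lambda(x)\le d_\ell(W)+2N\eta\le\theta-u.$$

Thus $x$ is $u$-unstable. The mirror statement holds below $\ell$.

Apply Lemma 3 on $[t_0,\sigma)$ at the levels $\ell\pm\eta/4$, with $u=\eta/4$ and tolerance $\eta/4$. On the event $\mathcal G(t_0)$, a finite $\sigma$ would satisfy $|\lambda(\sigma)-\ell|\le3\eta/4$. Hence $\sigma=\infty$. Lemma 3 with arbitrarily small $u$ and tolerance now gives $\lambda(t)\to\ell$. By Lemma 4, the path has value $h_0$. This proves (C).

Every finite sequence of single flips and holds has positive probability. By holding the full or the empty configuration, we can bring $\lambda$ within $\eta/4$ of $\ell$ at an arbitrarily late time, since $a(t)\to0$ and $\sum a(t)=\infty$. At most $N$ further flips reach the bottom. This proves (a).

### 2) A necessary condition for convergence

Fix $\ell_0\in\Lambda$ and write $h=h_{\ell_0}$, $H=H_{\ell_0}$. The positive numbers of the form $h(y)-h(x)$ or $h(y)-h(x)-\theta$ have a positive lower bound. Lemma 1 and Markov's inequality therefore give $\eta,\delta>0$ with the following property.

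**(W)** If $B(t)=x$ and $|\lambda(t)-\ell_0|\le\eta$, then, with probability $1-o(1)$, the chain never exceeds energy $h(x)+\theta$ during $I_t$ and spends $o(t^\gamma)$ slots of $I_t$ above $h(x)$.

Let $R$ be the set of configurations visited infinitely often. Suppose that $\lambda(t)$ converges to a point of $(b,c)$ at distance less than $\eta$ from $\ell_0$. Then, almost surely, for each $x\in R$,

$$\{y\in R:h(y)\le h(x),\ H(x,y)\le h(x)+\theta\}\quad\text{contains both signs of }g.\tag{6}$$

Indeed, by (W) and (L), infinitely many windows are spent in this set, apart from $o(t^\gamma)$ slots. If only one sign occurred, $\lambda$ would move by at least $\kappa a_0\delta/4$ in each late such window. This contradicts convergence.

Applying (6) to a minimizer $z$ of $h$ on $R$ shows that $\ell_0\in\mathcal L$. Countably many of these neighborhoods, centered outside $\mathcal L$, cover $(b,c)\setminus\mathcal L$. So every interior limit almost surely lies in the finite set $\mathcal L$. We may now take $\ell_0$ to be the limit itself.

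### 3) Identification of the well

Let $z$ minimize $h$ on $R$, and put $W=\{y:H(z,y)\le h(z)+T\}$. Since $T$ is not an energy difference, each $y\in W$ satisfies $H(z,y)-h(z)<T$.

Fix $y\in W\setminus\{z\}$ and start from $B(t)=z$. Let $\sigma$ be the earliest of four times:

- the time $2t$;
- the first visit to $y$;
- the first visit to a configuration with energy below $h(z)$;
- the first time that $|\lambda-\ell_0|>\eta$.

Since $m(y)=0$, (2) gives $m(z)\le C_0t^{C_0\eta+(H(z,y)-h(z))/T}$. It also gives $m(x)\le C_0t^{C_0\eta}m(z)$ whenever $h(x)\ge h(z)$. All other occupation times vanish. For small $\eta$, it follows that $\mathbb E_t(\sigma-t)=o(t)$.

By (L), the event $\sigma<2t$ occurs for infinitely many starts. Eventually its only possible cause is a visit to $y$. Thus $W\subset R$, so $W$ is a well, and (6) gives $d_{\ell_0}(W)\le\theta$.

The condition on $\gamma T$ in the definition of regularity, used only now, makes this inequality strict. The hypothesis of (C) holds infinitely often, so (L) gives capture. This proves (b). ∎

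## Appendix E: Proof of Theorem 3

### 1) Nonconvergence

As $T>\Delta$, the only well is $\mathcal B$, and $T$ is not an energy difference. By Appendix D, an interior limit $\ell$ must satisfy $d_\ell(\mathcal B)\le\theta$. Applying (4) to a minimizer shows that $\ell=\lambda^*$. This contradicts $\theta<d^*$.

Suppose next that $\lambda(t)\to c$. The proof of $W\subset R$ in Appendix D also works at $c$, so every configuration is visited infinitely often. All minimizers of $h_c$ have $g<0$. By (W) and (L), $\lambda$ decreases by a fixed amount in infinitely many windows, since projection at $c$ can only lower it. This is a contradiction. The endpoint $b$ is symmetric.

### 2) Convergence

By Theorem 1, we may assume $\theta\le D\le\Delta$. Then

$$\gamma+N^2\Delta/T<1.\tag{7}$$

The pair $(\lambda^*,\mathcal B)$ is stable. Take $\eta$ as in (C), small enough that every minimizer of $h_\lambda$ minimizes $h_{\lambda^*}$ when $|\lambda-\lambda^*|\le\eta$. Call a state *ready* if it satisfies the hypothesis of (C).

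We claim that, from any state at a large time $t$, a ready state is reached within $Ct^\gamma$ slots with probability at least $C^{-1}t^{-N^2\Delta/T}$.

A *reset* at time $s$ is the event that the chain follows a fixed shortest path to a minimizer of $h_{\lambda(s)}$. The total variation of the energy along this path is at most $N\Delta$. The path ends no higher than it starts, so its total ascent is at most $N\Delta/2$. Meanwhile $\lambda$ changes by $O(s^{-\gamma})$. By (1), a reset has probability at least $C^{-1}s^{-N\Delta/(2T)}$.

One reset proves the claim if $|\lambda(t)-\lambda^*|\le\eta/4$. By symmetry, it remains to treat $\lambda(t)>\lambda^*+\eta/4$.

The function $V$ has at most $N-1$ kinks to the right of $\lambda^*$. We can thus partition $[\lambda^*+\eta/4,c]$ into at most $2N-1$ intervals $J$, each with a nonempty set $G_J\subset\{g<0\}$ such that

$$\max_{G_J}h_\lambda<\min_{\mathcal B\setminus G_J}h_\lambda\quad\text{on the closure of }J.$$

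To do so, take a short interval around each kink, with $G_J$ the set of minimizers at that kink. On each remaining interval, the set of minimizers is constant and serves as $G_J$.

A *round* begins at a time $s$ with $\lambda(s)\in J$. If $B(s)\notin G_J$, we first require a reset. From the resulting time $s'$, the round runs until the first visit to $G_J$ in the second half of $I_{s'}$.

For small fixed $\delta$, Lemma 1 with $\ell=\lambda(s)$ shows that, with probability $1-o(1)$, only $o(s^\gamma)$ slots of this window lie outside $G_J$. In that case the round ends in $G_J$, and lowers $\lambda$ by at least $\kappa a_0\delta/8$ and at most $\eta/4$.

A bounded number of successful rounds brings $\lambda$ into $[\lambda^*,\lambda^*+\eta/4]$. They require at most one reset per interval, and one last reset produces a ready state. There are at most $2N$ resets, and the total duration is $O(t^\gamma)=o(t)$. This proves the claim.

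Apply the claim on consecutive blocks of length about $Ct^\gamma$. By (7), the lower bounds on the probabilities have infinite sum. The conditional Borel–Cantelli lemma gives ready states at infinitely many times. Then (C) and (L) give capture almost surely. ∎

## Appendix F: Proof of Theorem 4

### 1) The energy landscape

This step holds for any $T$ and any $q\le1/8$. Write a configuration as $(A,e)$, where $A\subset\{1,2,3\}$ and $e$ indicates whether sensor 4 is active. Gaussian conditioning gives $f=f_0(A)+\mu(1-e)$, with these values:

| $A$ | $f_0(A)$ |
|---|---|
| $\emptyset$ | $2r+2+q$ |
| $\{2\},\ \{3\}$ | $r+1+q$ |
| $\{1\}$ | $1+q/(2r+q)$ |
| $\{1,2\},\ \{1,3\}$ | $q/(r+q)$ |
| $\{2,3\}$ | $q$ |
| $\{1,2,3\}$ | $0$ |

At $\lambda=f_0(\{1\})-f_0(\{1,2\})\in[1-q,1]$, both $\{1,4\}$ and $\{1,2,4\}$ minimize the energy. This point is therefore $\lambda^*$, and Assumption 1 holds. Moreover,

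$$0<V^*=pf_0(\{1\})+(1-p)f_0(\{1,2\})\le p+q/r.$$

For $\lambda\in\Lambda$, the coordinate $e$ can be set optimally without a climb. Every $A$ can reach a two-element set without a climb, except $\{1\}$ when it is the unique minimizing set. From a two-element set, every minimizing set can be reached through $\{1,2,3\}$ with a climb of at most $\lambda$. Hence $D(\lambda)\le\lambda\le c$.

Call a configuration *locked* if $A=\{2,3\}$, and *free* otherwise. Leaving the locked set requires a climb of $\lambda-q$ or $r+1-\lambda$. Since $r\ge2c$, both are at least $\lambda-q$.

If $T<\mu-q$, the two locked configurations thus form a well of $h_\mu$. Its restoring depth is zero and its energy is $q+p\mu$. This is the stable pair used in Corollary 1.

When $q=0$, we have $\lambda^*=1$, $V^*=p$ and $d^*\le D(1)\le1$. The minimizer $\{2,3,4\}$ must leave the locked set to reach the only under-budget minimizer, $\{1,4\}$. So $d^*=1$. If $T<1$, the well of $h_1$ containing $\{1,4\}$ uses only $A\in\{\{1\},\{1,2\},\{1,3\}\}$ and has restoring depth zero. For every $T$, its restoring depth is at most one. With Theorems 2–4, these facts give the two observations in Section V.

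### 2) Motion of the multiplier

Now assume $\theta<1<T$, so that $\gamma<1$. Choose $\eta\in(0,1/8)$ and $\nu$ with

$$\theta<1-3\eta,\qquad\mu+\eta<c,\qquad1+4\eta<\nu<\min(\mu-2\eta,T).$$

Set $q_0=\eta$. The table gives three facts about single flips.

- If $\lambda<\lambda^*$, every configuration with $g<0$ can lower its energy by at least $\lambda^*-\lambda$.
- If $\lambda>\lambda^*$, every free configuration with $g>0$ can lower its energy by at least $\lambda-\lambda^*$.
- If a locked configuration has $g$ of the same sign as $\lambda-\mu$, flipping $e$ lowers its energy by $|\lambda-\mu|$.

By Lemma 3, almost surely $\lambda(t)\in[1-2\eta,\mu+\eta]$ eventually. The same lemma gives a constant $C_1$ such that, almost surely, for all large $t$ and all $t'\ge t+C_1t^\gamma$,

$$\begin{aligned}\text{free throughout }[t,t')&\ \Longrightarrow\ \lambda(t')\le1+\eta,\\\text{locked throughout }[t,t')&\ \Longrightarrow\ \lambda(t')\ge\mu-\eta.\end{aligned}\tag{8}$$

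### 3) Duration of the free phases

A *phase* is a maximal run of free times or of locked times. Suppose that $\lambda(s)\le1+\eta$. Every free configuration can become locked in at most three flips, with total ascent at most $1+3\eta$. Up to exchanging sensors 2 and 3, it suffices to follow a final segment of one of the paths

$$\{1\}\to\{1,2\}\to\{1,2,3\}\to\{2,3\},\qquad\emptyset\to\{2\}\to\{2,3\}.$$

By (1), this has probability at least $C^{-1}s^{-(1+3\eta)/T}$. The probability of remaining free, with $\lambda\le1+\eta$, throughout $[t,t+t^{(1+4\eta)/T}]$ is therefore at most $\exp(-t^{\eta/T}/C)$ for large $t$.

By Borel–Cantelli and (8), almost surely every free phase ends. Moreover, a free phase beginning at a large time $t$ lasts at most $2t^{(1+4\eta)/T}$ slots.

### 4) Duration of the locked phases

At time $s$, a locked configuration becomes free with probability at most $s^{-(\lambda(s)-\eta)/T}$. Call a locked phase beginning at $t$ *short* if its last slot $s$ satisfies one of the following:

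- $s\le t+C_1t^\gamma$ and $\lambda(s)\ge1-2\eta$;
- $s\le t+t^{\nu/T}$ and $\lambda(s)\ge\mu-\eta$.

For some $\alpha>0$ and all large $t$, the conditional probability of a short phase is at most

$$C\big(t^{\gamma-(1-3\eta)/T}+t^{(\nu-\mu+2\eta)/T}\big)\le t^{-\alpha}.$$

Fix an integer $k>1/\alpha$. The probability that a locked phase begins at $t$, and that it and the next $k-1$ locked phases are all short, is at most $t^{-k\alpha}$. This is summable.

Almost surely, then, any $k$ consecutive late locked phases include one that is not short. By Step 2, such a phase beginning at $t$ lasts at least $t^{\nu/T}$ slots.

### 5) Completing the proof

It follows that only $O(t^{1-\nu/T})$ phases meet $[t,2t]$. The free time in this interval is therefore

$$O\big(t^{1-(\nu-1-4\eta)/T}\big)=o(t).$$

On locked configurations, $g=e-1+p$ and $f=q+p\mu-\mu g$. By Lemma 4, the time average of $g$ tends to zero. Hence AGL almost surely has value $q+p\mu$. ∎
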